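# On the Bahncard problem with many kinds of shared cards

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bahncard reduces ticket prices by a fixed factor for a limited time. We study the online problem of buying such cards when many kinds are on sale and any number of travelers share them, as happens with reserved machines in a cloud. We prove that if all kinds have the same validity period, then neither expiry nor sharing affects the competitive ratio. For every list of prices and reduction factors, the optimal ratio is exactly that of the multislope ski-rental problem, in which one person buys cards that never expire. This holds for deterministic algorithms and for randomized algorithms against an oblivious adversary. If there are $D$ different validity periods, the optimal ratio is at most the sum of the $D$ corresponding ski-rental ratios, and hence at most $4D$. We also give a randomized $O(\log(D+1))$-competitive algorithm. In the worst case over all tariffs with $D$ periods, both bounds are optimal up to a constant factor. These results answer a question of Wang, Li and Liang.

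*Keywords:* Bahncard Problem; Competitive analysis; Multislope ski rental; Parking permits; Reserved instances

## 1. Introduction

In the *Multislope Ski-Rental Problem*, a skier faces a season of unknown length and a list of options, each with a price and a running cost. She may change to another option at any time by paying its full price. Every such list admits a deterministic $4$-competitive strategy [2, 7] and a randomized $e$-competitive strategy [16]. For a particular list, the optimal ratios can be much smaller.

Most discounts do not last forever. In Fleischer's *Bahncard Problem* [8], a card costs $C$, multiplies fares by $\beta$, and expires after time $T$. Fleischer showed that the optimal deterministic ratio is $2-\beta$, and that the optimal randomized ratio is $e/(e-1+\beta)$ if $T=\infty$. He conjectured the same value for finite $T$, which Karlin, Kenyon and Randall [13] proved. So for one kind of card, the validity period does not influence the answer. We ask whether there is a general reason for this.

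In practice several kinds of cards are on sale, and an organization can often pass its cards from one user to another. For instance, a cloud provider offers machine reservations with various upfront fees, hourly rates and terms, and a customer may need many machines at once. Timm and Storandt [18] gave an offline algorithm and competitive online algorithms for one traveler and several kinds of cards. Wang, Li and Liang [20] obtained the ratios $2-\beta$ and $e/(e-1+\beta)$ for one kind of shared card and equal fares. They asked whether and how the results on multislope ski rental extend to several kinds of reservations.

Cards that make travel free but differ in duration are the subject of Meyerson's *Parking Permit Problem* [17]. With $K$ permit types, its worst-case ratio is $K$ for deterministic algorithms [6] and $\Theta(\log K)$ for randomized ones [6, 17]. Versions with several units of demand were studied in [12, 15].

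We call the problem with arbitrarily many kinds of cards and travelers the *Shared Bahncard Problem*. Our main result (Theorem 5) is a reduction without loss. If the cards have a common validity period, then every $\alpha$-competitive ski-rental strategy for their prices and factors yields an $\alpha$-competitive algorithm for the Shared Bahncard Problem. Consequently the two problems have the same optimal ratio, tariff by tariff, with or without randomization. The reduction computes, online, a collection of ski seasons from the requests. The algorithm pays at most what the skier pays on these seasons, and the offline optimum pays at least what the offline skier pays.

For $D$ validity periods, we show that the ski-rental ratios at worst add up (Theorem 9). This remains true if each period belongs to a separate carrier with its own fares and its own number of persons per card. In particular, we obtain a deterministic $4D$-competitive algorithm, and the exact worst-case deterministic ratio $K$ for parking permits with capacities, where $\Theta(K)$ was known [12]. For the Shared Bahncard Problem itself, with one fare per trip and one person per card, randomization gives the ratio $O(\log(D+1))$ (Theorem 13). The bounds $4D$ and $O(\log(D+1))$ are independent of the number of kinds and the number of travelers.

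Several of our tools have predecessors. The first-fit rule in Section 3 resembles the rank-based allocation of reusable resources [9]. Spending equally on all alternatives, as we do in Section 5, is a familiar method for covering problems [14]. Section 6 uses online fractional covering [4, 10] and quasi-uniform sampling [5, 19]. The latter was extended to multiple coverage in [1] and used online in [3, 11].

Section 2 fixes the model. Section 3 constructs the seasons and bounds the offline cost. Section 4 treats a common validity period. Sections 5 and 6 treat several periods.

## 2. Definitions

A *kind of card* is a triple $(C,\beta,T)$ with *price* $C>0$, *factor* $\beta\in[0,1)$ and *period* $T\in(0,\infty]$. A *tariff* $M$ is a finite nonempty set of kinds. A card bought at time $t$ is valid during $[t,t+T)$ and cannot be returned.

In the Shared Bahncard Problem $\mathrm{SBP}(M)$, a finite sequence $\sigma$ of *requests* arrives at strictly increasing nonnegative times. A request consists of finitely many simultaneous *trips* with *fares* $p_1\ge\dots\ge p_m>0$. We put $p_r=0$ for $r>m$. The algorithm may buy any number of cards. It then gives distinct valid cards to some of the trips, at most one per trip. A trip of fare $p$ costs $\beta p$ with a card of factor $\beta$, and $p$ without a card. Buying between requests never helps. Fleischer's problem is the case of one kind of card and one trip per request.

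Suppose that $y_\theta$ valid cards have factor at most $\theta$. Then the tickets of a request cost at least

$$\int_0^1\sum_{r>y_\theta}p_r\,\mathrm d\theta. \tag{1}$$

Indeed, their cost is the integral over $\theta$ of the total fare of the trips charged with a factor greater than $\theta$. Equality holds if the $r$th best card goes to the $r$th trip.

We write $c_{\mathtt A}(\sigma)$ for the total cost of an algorithm $\mathtt A$, or its expectation if $\mathtt A$ is randomized. The adversary is always oblivious. An online algorithm is *$\alpha$-competitive* if $c_{\mathtt A}(\sigma)\le\alpha\,c_{\mathtt{OPT}}(\sigma)$ for all $\sigma$, where $\mathtt{OPT}$ is an optimal offline algorithm.

The ski-rental problem $\mathrm{SR}(M)$ ignores the periods. A season of length $s$ has optimal cost

$$f(s)=\min\Bigl\{s,\ \min_{(C,\beta,T)\in M}(C+\beta s)\Bigr\}.$$

This function is concave with $f(0)=0$. Its right derivative $f'$ is nonincreasing and takes values in $[0,1]$.

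A deterministic *strategy* $\mathtt S$ buys cards of decreasing factors at finitely many points $0\le a_1<a_2<\cdots$. Let $C_i$ be the price paid at $a_i$. Let $b(a)$ be the best factor bought at a point $a_i\le a$, or $1$ if there is none. The cost of a season is

$$c_{\mathtt S}(s)=\sum_{i:\,a_i<s}C_i+\int_0^s b(a)\,\mathrm da.$$

A randomized strategy is a distribution over deterministic ones. A strategy is $\alpha$-competitive if its expected cost is at most $\alpha f(s)$ for every $s>0$. The *optimal ratio* of either problem is the infimum of the achievable ratios.

We use the known fact that $\mathrm{SR}(M)$ always has a deterministic $4$-competitive strategy [2, 7] and a randomized $e$-competitive strategy [16].

## 3. A lower bound on the offline cost

In this section all cards have the same period $T$. We write $|E|$ for the Lebesgue measure of a set $E$ of reals.

We keep track of the requests with *tokens*. A token has a *color* $a\in[0,\infty)$. If it is created at time $t$, it is *alive* during $[t,t+T)$.

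Suppose a request with fares $p_1\ge p_2\ge\cdots$ arrives at time $t$. Let $x(a)$ be the number of tokens of color $a$ that were created earlier and are alive at $t$. For each *row* $r=1,2,\dots$, put

$$F_r=\{a\ge0: x(a)<r\},\qquad h_r=\min\{h\ge0: |F_r\cap[0,h)|=p_r\}.$$

The rows are processed in increasing order. Row $r$ creates one token of every color in

$$N_{t,r}=F_r\cap[0,h_r).$$

Thus a row spends its fare on the lowest colors that are missing from it. All token counts are right-continuous step functions of the color, with bounded support and at most one new breakpoint per trip. In particular, $h_r$ exists.

Since $F_r\subseteq F_{r+1}$ and $p_r\ge p_{r+1}$, we have $h_1\ge h_2\ge\cdots$. Let $m_t(a)$ be the number of rows with $h_r>a$. Then color $a$ is created exactly by the rows $r$ with $x(a)<r\le m_t(a)$. This gives two properties.

- **(P1)** When row $r$ creates a token, exactly $r-1$ other tokens of that color are alive.
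- **(P2)** After the request, at least $m_t(a)$ tokens of color $a$ are alive.

**Lemma 1.** *Consider $n$ intervals of the form $[u,u+T)$, not necessarily distinct, and let $y(t)$ of them contain $t$. For each color, at most $n$ tokens of that color are created at a time $t$ by a row $r\le y(t)$.*

**Proof.** We go through these tokens in order of creation and give each an unused interval containing its creation time. Consider a token created at $t$ by row $r\le y(t)$. Suppose an interval $[u,u+T)$ containing $t$ has already been given to a token created at $t'$. Then $t<u+T\le t'+T$, so that token is still alive. By (P1), at most $r-1$ of the $y(t)$ intervals containing $t$ are used. Hence one is free. □

Let $n(a)$ be the total number of tokens of color $a$ created on $\sigma$.

**Lemma 2.** *The function $n$ is nonincreasing.*

**Proof.** Let $a<a'$, and apply Lemma 1 to the lifetimes of the $n(a)$ tokens of color $a$. If row $r$ creates color $a'$ at time $t$, then $r\le m_t(a')\le m_t(a)\le y(t)$ by (P2). Thus $n(a')\le n(a)$. □

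Hence there are finitely many positive numbers $s_1,s_2,\dots$ such that

$$n(a)=\#\{j:s_j>a\}\qquad\text{for all }a\ge0.$$

We call them the *seasons* of $\sigma$. They depend on $\sigma$ and $T$, but not on prices or factors. Define the *value* of a set $E$ of colors by $v(E)=\int_E f'(a)\,\mathrm da$. Then

$$\sum_{t,r}v(N_{t,r})=\int_0^\infty n(a)f'(a)\,\mathrm da=\sum_j f(s_j). \tag{2}$$

For example, let $T=1$, and let requests with fares $(1)$, $(1,1)$, $(1)$ arrive at times $0$, $0.6$, $1.2$. The first creates the colors $[0,1)$. The second creates $[1,2)$ in row 1 and $[0,1)$ in row 2. The third creates $[2,3)$. The seasons are $3$ and $1$, although no card can be used on three of these trips.

The next theorem allows the offline algorithm to serve a different sequence. We will need this freedom in Section 5.

**Theorem 3.** *Let $\sigma'$ be any request sequence, and let $e_{t,r}$ be its $r$th largest fare at time $t$, or $0$ if there is none. Let $E_{t,r}\subseteq N_{t,r}$ be measurable sets with $|E_{t,r}|\le e_{t,r}$. Then*

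$$\sum_{t,r}v(E_{t,r})\le c_{\mathtt{OPT}}(\sigma').$$

*In particular, $\sum_j f(s_j)\le c_{\mathtt{OPT}}(\sigma)$.*

**Proof.** Fix an optimal solution for $\sigma'$. For $\theta\in(0,1)$, suppose it buys $n_\theta$ cards of factor at most $\theta$, of which $y_\theta(t)$ are valid at time $t$. Let $L_\theta=\{a:f'(a)>\theta\}$.

By Lemma 1, each color lies in at most $n_\theta$ of the sets $E_{t,r}$ with $r\le y_\theta(t)$. We bound the other sets by their measure. With the convention $0\cdot\infty=0$, this gives

$$\sum_{t,r}|E_{t,r}\cap L_\theta|\le n_\theta|L_\theta|+\sum_t\sum_{r>y_\theta(t)}e_{t,r}.$$

Now integrate over $\theta$. The left side becomes $\sum_{t,r}v(E_{t,r})$. By (1), the last term becomes at most the cost of the tickets. To the remaining term, a card of price $C$ and factor $\beta$ contributes

$$\int_\beta^1|L_\theta|\,\mathrm d\theta=\int_0^\infty\max\{f'(a)-\beta,0\}\,\mathrm da=\sup_{s\ge0}\bigl(f(s)-\beta s\bigr)\le C.$$

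The second equality holds because $f'$ is nonincreasing. This proves the first claim. The second follows from (2) with $\sigma'=\sigma$ and $E_{t,r}=N_{t,r}$. □

## 4. Optimal online algorithms for a common period

We start with the easy direction.

**Theorem 4.** *Let all cards of $M$ have period $T$. Suppose $\mathrm{SBP}(M)$ has an algorithm that is $\alpha$-competitive on sequences with one trip per request. Then for every $\alpha'>\alpha$, $\mathrm{SR}(M)$ has an $\alpha'$-competitive strategy. It is deterministic if the algorithm is.*

**Proof.** Call the algorithm $\mathtt A$, and let $C_{\min}$ be the lowest price. Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon C_{\min}/\alpha$. Let $\ell_0=0$ and $\ell_j=\delta(1+\varepsilon)^{j-1}$ for $j\ge1$. Run $\mathtt A$ on trips of fares $\ell_j-\ell_{j-1}$ at increasing times in $[0,T)$. Its expected cost on the first $j$ trips is at most $\alpha f(\ell_j)$. In particular, it buys a card at the first trip with probability at most $\alpha\delta/C_{\min}=\varepsilon$.

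For $j\ge2$, the strategy buys at the point $\ell_{j-1}$ what $\mathtt A$ buys at trip $j$. Purchases at the first trip are postponed to $\ell_1$. At each point, only the best card is bought, and only if it improves the current factor.

A season $s\le\delta$ costs $s=f(s)$. If $\ell_{j-1}<s\le\ell_j$ with $j\ge2$, the expected cost is at most

$$\alpha f(\ell_j)+\varepsilon\delta\le\bigl(\alpha(1+\varepsilon)+\varepsilon\bigr)f(s),$$

by concavity and because $\delta=f(\delta)\le f(s)$. Now take $\varepsilon$ small. □

For the converse, let $\mathtt S$ be a strategy. If it is randomized, we draw it once at the start. Let $a_1<a_2<\cdots$ be its purchase points. The *First-Fit-Algorithm* $\mathtt{FIT}(\mathtt S)$ creates tokens as in Section 3 and follows two rules.

1. Whenever a token of color $a_i$ is created, it buys a card of the kind that $\mathtt S$ buys at $a_i$.
2. The $r$th trip of a request uses a card belonging to the largest $a_i<h_r$. If there is no such point, it uses no card.

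**Theorem 5.** *Let all cards of $M$ have the same period. If $\mathtt S$ is $\alpha$-competitive for $\mathrm{SR}(M)$, then $\mathtt{FIT}(\mathtt S)$ is $\alpha$-competitive for $\mathrm{SBP}(M)$. Hence the two problems have the same optimal deterministic ratio and the same optimal randomized ratio.*

**Proof.** First let $\mathtt S$ be deterministic. At time $t$, at most $m_t(a_i)$ trips ask for a card belonging to $a_i$. By (P2), at least that many tokens of color $a_i$ are alive, and each has its own valid card. So the second rule can be carried out.

The factor used by trip $r$ is at most $b(a)$ for every $a<h_r$, and its fare is $|N_{t,r}|$. Its ticket therefore costs at most $\int_{N_{t,r}}b(a)\,\mathrm da$. Adding up cards and tickets gives

$$c_{\mathtt{FIT}(\mathtt S)}(\sigma)\le\sum_i n(a_i)C_i+\int_0^\infty n(a)b(a)\,\mathrm da=\sum_j c_{\mathtt S}(s_j).$$

The seasons do not depend on $\mathtt S$, so for a randomized strategy the same inequality holds in expectation. If $\mathtt S$ is $\alpha$-competitive, then

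$$c_{\mathtt{FIT}(\mathtt S)}(\sigma)\le\alpha\sum_j f(s_j)=\alpha\sum_{t,r}v(N_{t,r}). \tag{3}$$

By Theorem 3, this is at most $\alpha\,c_{\mathtt{OPT}}(\sigma)$. Theorem 4 now gives equality of the optimal ratios. □

**Corollary 6.** *If all cards of $M$ have the same period, then $\mathrm{SBP}(M)$ has a deterministic $4$-competitive algorithm and a randomized $e$-competitive algorithm.*

For one kind of card, Theorem 5 turns Fleischer's results for $T=\infty$ into the optimal ratios $2-\beta$ and $e/(e-1+\beta)$ for every $T$ and any number of travelers. This recovers the corresponding bounds of [8, 13, 20].

## 5. Combining several periods

With several periods, the ratio of $\mathrm{SR}(M)$ is no longer achievable in general.

**Theorem 7** ([6, 17]). *The supremum of the optimal ratio of $\mathrm{SBP}(M)$ over tariffs with $D$ periods is at least $D$ for deterministic algorithms and $\Omega(\log D)$ for randomized algorithms.*

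**Proof.** These are the known lower bounds for the Parking Permit Problem with $D$ types, in which a valid permit must be held on each requested day. Represent permits by cards of factor $0$, and each requested day by one trip whose fare exceeds all prices. A full fare can always be replaced by the cheaper purchase of a card. Thus an algorithm for our problem gives a permit algorithm with the same ratio. □

One might try to remove sharing by letting a separate traveler, with her own cards, serve the $r$th most expensive trip of every request. For parking permits with nested validity intervals, separating the units of demand loses nothing [15]. With different factors, it loses an unbounded factor even offline. Let $\sigma^{(r)}$ be the sequence of the $r$th traveler, and let $H_D$ be the $D$th harmonic number.

**Observation 8.** *For every $D\ge2$ there are a tariff with $D$ periods and a sequence $\sigma$ with $\sum_r c_{\mathtt{OPT}}(\sigma^{(r)})\ge(H_D-1)\,c_{\mathtt{OPT}}(\sigma)$.*

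**Proof.** Let $U=D^2$. For $k=1,\dots,D$, kind $k$ is $(1,U^{k-D-1},2^k)$, and a trip of *class* $k$ has fare $U^{D-k}$. For $j=1,\dots,D$, request $j$ arrives at time $2^j-1$ and has one trip of each class $j,\dots,D$. Buying one card of each kind at the first request reduces every ticket to $1/U$. Hence $c_{\mathtt{OPT}}(\sigma)\le D+1$.

The sequence $\sigma^{(r)}$ has $D-r+1$ trips. Its $j$th trip costs at least $1$ unless it uses a card of kind $k\le j+r-1$. Such a card has expired by time $2^{j+r}-1$. So one card brings at most $r$ of these tickets below $1$, and $c_{\mathtt{OPT}}(\sigma^{(r)})\ge(D-r+1)/r$. The sum over $r$ is $(D+1)H_D-D$. □

We therefore keep the travelers together and split the tariff. This works in a more general model. A *market* consists of $D$ *carriers*. Carrier $k$ has a tariff $M_k$ with a single period, and a positive integer *capacity* $g_k$. Each of its cards can reduce up to $g_k$ of its tickets in every request. A trip $z$ has a fare $p_{z,k}\in(0,\infty]$ for each carrier, at least one of them finite, and the algorithm chooses the carrier.

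An infinite fare expresses that a carrier does not serve the route. We recover $\mathrm{SBP}(M)$ by making each period a carrier, with capacity $1$ and with equal fares at all carriers.

Let $\mathtt S_k$ be a strategy for $\mathrm{SR}(M_k)$. The algorithm $\mathtt{BALANCE}$ simulates $\mathtt{FIT}(\mathtt S_k)$ for each carrier on artificial requests. Values of the colors of carrier $k$ are measured with the function $f$ of $M_k$.

When $m$ trips arrive, each carrier gets *seats* $u=1,\dots,m$ with *levels* $q_{k,u}=0$. Seat $u$ belongs to row $\lceil u/g_k\rceil$. The artificial fare of a row is the sum of its levels. The sets $F_r$ are fixed before the request. Hence raising a seat enlarges the set $N_{t,r}$ of its row, changes the value of that set continuously, and does not affect the other rows.

Trip $z$ *fits* seat $(k,u)$ if $p_{z,k}\le q_{k,u}$. While the trips cannot be matched to distinct seats that they fit, $\mathtt{BALANCE}$ performs the following step.

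1. By Hall's theorem, choose a set $Z$ of trips that together fit fewer than $\#Z$ seats. Put $\pi_k=\min_{z\in Z}p_{z,k}$. Let $u_k-1$ be the number of seats of carrier $k$ with level at least $\pi_k$. Then
$$\sum_k(u_k-1)<\#Z. \tag{4}$$
2. For each $k$ with $\pi_k<\infty$, compute the value that would be added by raising seat $(k,u_k)$ to $\pi_k$. Let $\gamma\ge0$ be the least of these amounts. We call it the *gain* of the step.
3. Raise each of these seats to the highest level at most $\pi_k$ at which the added value is $\gamma$.

By (4), $u_k\le m$. Inductively, the levels of a carrier are nonincreasing in $u$: seat $u_k$ is the first one below $\pi_k$, and it is not raised beyond $\pi_k$. So the artificial fares are sorted as well. In each step some seat rises to one of the at most $m$ fares of its carrier. The loop therefore ends after at most $Dm^2$ steps.

$\mathtt{BALANCE}$ then passes the artificial requests to the simulated algorithms and buys the cards they buy. Each trip travels with the carrier of its seat and uses the card, if any, assigned to the row of that seat.

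**Theorem 9.** *If $\mathtt S_k$ is $\alpha_k$-competitive for $\mathrm{SR}(M_k)$ for $k=1,\dots,D$, then $\mathtt{BALANCE}$ is $(\alpha_1+\dots+\alpha_D)$-competitive for the market.*

**Proof.** Let $\Gamma$ be the total gain of all steps, and let $V_k$ be the total value of the sets $N_{t,r}$ of carrier $k$. Then $V_k\le\Gamma$. The artificial requests do not depend on any random choices. The real fares in a row add up to at most its artificial fare. Hence (3) gives

$$c_{\mathtt{BALANCE}}(\sigma)\le\sum_k\alpha_kV_k\le\Gamma\sum_k\alpha_k.$$

It remains to prove $\Gamma\le c_{\mathtt{OPT}}(\sigma)$.

Fix an optimal solution. At a given request, let $o_{k,1}\ge o_{k,2}\ge\cdots$ be the fares of the trips that it takes with carrier $k$, padded with zeros. Adding these in consecutive groups of $g_k$ gives a request for $\mathrm{SBP}(M_k)$. Let $\sigma'_k$ be the sequence of these requests. By (1), with each card counted $g_k$ times, it is cheapest to give the $r$th best card to the $r$th group. Therefore

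$$\sum_k c_{\mathtt{OPT}}(\sigma'_k)\le c_{\mathtt{OPT}}(\sigma), \tag{5}$$

where the $k$th term refers to the tariff $M_k$.

Consider a step with its set $Z$. By (4), the optimal solution takes at least $u_k$ trips of $Z$ with some carrier $k$. For this carrier, $\pi_k\le o_{k,u_k}<\infty$. We *mark* the colors that the step adds to the row of seat $(k,u_k)$. They have value $\gamma$, and they are added while the level of that seat rises within $[0,o_{k,u_k}]$.

Different steps add disjoint sets of colors to a row, and levels never fall during a request. So the marked colors due to seat $(k,u)$ have total measure at most $o_{k,u}$. The marked colors in row $r$ thus have measure at most the $r$th fare of $\sigma'_k$ at that time. By Theorem 3, the total marked value of carrier $k$ is at most $c_{\mathtt{OPT}}(\sigma'_k)$. The marked values of all carriers add up to $\Gamma$, and (5) completes the proof. □

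**Corollary 10.**

(a) *If $M$ has $D$ periods, then $\mathrm{SBP}(M)$ has a deterministic $4D$-competitive algorithm.*

(b) *Consider $K$ permit types, each with a price, a duration and an integer capacity, where each day's integer demand must be covered by the total capacity of the valid permits. This problem has a deterministic $K$-competitive algorithm. No smaller deterministic ratio holds for all such lists of types.*

**Proof.** Part (a) is Theorem 9 with $\alpha_k=4$.

For (b), make type $k$ a carrier with one kind of card, of price $C_k$ and factor $0$. Represent each unit of demand by a trip whose fare exceeds all prices. Let $\mathtt S_k$ buy at the point $C_k$.

A row that carries a real trip has $h_r>C_k$ and thus has a card. So $\mathtt{BALANCE}$ covers the demand and pays for no tickets. By Lemma 2, the cards of carrier $k$ cost

$$C_k\,n(C_k)\le\int_0^{C_k}n(a)\,\mathrm da=V_k\le\Gamma,$$

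where $n$ counts that carrier's tokens. Every feasible choice of permits is a solution for the market, so $\Gamma$ is at most the optimal permit cost. The lower bound $K$ holds already for unit demands [6]. □

## 6. Randomized online algorithms

We return to $\mathrm{SBP}(M)$ with periods $T_1,\dots,T_D$. We first solve a covering program online in which every constraint has at most $D+1$ variables. We then round its solution with constant loss.

Let $0=\theta_1<\dots<\theta_J$ list the number $0$ and all factors in $M$, and put $\theta_{J+1}=1$. Suppose some kind of period $T_k$ has factor at most $\theta_j$. Let $z$ be the least integer such that one of these kinds costs at most $2^z$. The *representative* $R(k,j)$ is the kind of least factor among those of period $T_k$ and price at most $2^z$, with ties broken in a fixed order. Its factor is at most $\theta_j$.

Divide time into consecutive half-open *blocks* of length $T_k$, using a single block if $T_k=\infty$. Let $B_k(t)$ be the block containing $t$. For each kind $i$ and each block $B$ of its period, introduce a variable $\xi_{i,B}\ge0$ whose unit cost is the price of $i$. Put

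$$X_j(t)=\sum_k\xi_{R(k,j),B_k(t)},$$

omitting undefined representatives. A request at time $t$ with fares $p_1\ge\dots\ge p_m$ produces the constraints

$$\frac{X_j(t)}{r}+\zeta_{t,j,r}\ge1\qquad(1\le j\le J,\ 1\le r\le m). \tag{6}$$

Here $\zeta_{t,j,r}\ge0$ is a new variable of unit cost $(\theta_{j+1}-\theta_j)p_r$.

**Lemma 11.** *A deterministic online algorithm can satisfy (6), never decreasing a variable, at total cost at most $32\ln(2D+3)\,c_{\mathtt{OPT}}(\sigma)$.*

**Proof.** We first construct a feasible solution of cost at most $8\,c_{\mathtt{OPT}}(\sigma)$. Let $(C,\beta,T_k)$ be a card bought by $\mathtt{OPT}$. The distinct representatives $R(k,j)$ with $\theta_j\ge\beta$ come from distinct integers $z$ with $2^z<2C$. Their prices therefore sum to less than $4C$. Add $1$ to the variable of each of them in each of the at most two blocks that meet the validity interval of the card.

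After doing this for every card, $X_j(t)$ is at least the number $y_j(t)$ of $\mathtt{OPT}$'s valid cards of factor at most $\theta_j$. Put $\zeta_{t,j,r}=1$ if $r>y_j(t)$, and $0$ otherwise. By (1), these variables cost at most as much as $\mathtt{OPT}$'s tickets.

The online algorithm is the usual multiplicative update for sparse covering programs [4, 10], whose analysis we include. Rename the variables $x_i$ and their unit costs $w_i$. Let $x^*$ be the solution just constructed, and put $\Delta=D+1$. All variables start at $0$. While the current constraint $\sum_i\mu_ix_i\ge1$ is violated, raise each of its at most $\Delta$ variables at rate $(\mu_ix_i+1/\Delta)/w_i$. The cost then grows at rate at most $2$.

Consider the potential

$$\Phi=\sum_{i:\,x_i^*>0}w_ix_i^*\ln\bigl(1+\Delta\min\{x_i/x_i^*,2\}\bigr).$$

A variable of the current constraint with $x_i<2x_i^*$ increases $\Phi$ at rate

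$$\frac{1+\Delta\mu_ix_i}{1+\Delta x_i/x_i^*}\ge\min\{1,\mu_ix_i^*\}.$$

Since the constraint is violated, its other variables contribute less than $1/2$ to the sum $\sum_i\mu_ix_i^*\ge1$. So $\Phi$ grows at rate at least $1/2$. It starts at $0$ and never exceeds $\ln(1+2\Delta)\sum_iw_ix_i^*$. The online cost is therefore at most $4\ln(2D+3)\cdot8\,c_{\mathtt{OPT}}(\sigma)$. □

For the rounding we use *vouchers*. A voucher issued at time $t$ for the kind $(C,\beta,T)$ has price $C$ and factor $\beta$, and is alive during $[t,t+T)$. Issuing it costs nothing. The next lemma exchanges vouchers for cards at a rate of $Q$ to one, for all factors simultaneously.

**Lemma 12.** *There is an absolute constant $\kappa$ with the following property. Let $Q\ge8$ be a power of two. Let a finite sequence of vouchers of total price $W$ be fixed in advance and revealed online at the request times. Then a randomized online procedure can buy cards at expected cost at most $\kappa W/Q$ so that the following always holds. At each request, for all $\theta$ and all integers $r\ge1$, if at least $Qr$ live vouchers have factor at most $\theta$, then at least $r$ valid cards have factor at most $\theta$.*

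**Proof.** We construct a procedure of expected cost at most $\kappa_QW/Q$ by induction on $Q$. For $Q=8$, buy a card for every voucher. This gives $\kappa_8=8$.

Let $Q\ge16$. *Keep* each voucher independently with probability $\frac12+Q^{-1/3}$. Pass the kept vouchers to the procedure for $Q/2$, which uses independent random choices. Its expected cost is at most $(1+2Q^{-1/3})\kappa_{Q/2}W/Q$.

Order all vouchers by increasing factor, breaking ties by order of issue. If at least $Qr$ vouchers are alive at a request, we call the set of the first $Qr$ of them an *$r$-front*. It is *bad* if fewer than $Qr/2$ of its members were kept. When a bad $r$-front occurs for the first time, we buy $r$ cards of the kind of its cheapest voucher. They stay valid at least as long as that voucher is alive, and hence at every later occurrence of the same front.

Suppose that $Qr$ live vouchers have factor at most $\theta$. Then so do all members of the current $r$-front. If this front is bad, we have bought the required $r$ cards. Otherwise the procedure for $Q/2$ supplies them.

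It remains to bound the cost of bad fronts. Fix $r$, and let $\mathcal F_r$ be the family of distinct $r$-fronts. This family does not depend on which vouchers are kept. We claim that

$$\sum_{F\in\mathcal F_r}(\text{lowest price in }F)\le2W. \tag{7}$$

For $\pi>0$, call a voucher *expensive* if its price exceeds $\pi$, and let $n_\pi$ be the number of expensive vouchers. The set of live expensive vouchers is initially empty and changes at most $2n_\pi$ times. A front that contains only expensive vouchers consists of the first $Qr$ members of this set. So there are at most $2n_\pi$ such fronts. Integrating over $\pi$ proves (7).

By Hoeffding's inequality, an $r$-front is bad with probability at most $\exp(-2rQ^{1/3})$. By (7), the expected cost of all bad fronts is at most

$$2W\sum_{r\ge1}r\exp(-2rQ^{1/3})\le4W\exp(-2Q^{1/3}).$$

We may thus take

$$\kappa_Q=(1+2Q^{-1/3})\,\kappa_{Q/2}+4Q\exp(-2Q^{1/3}).$$

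Both $Q^{-1/3}$ and $Q\exp(-2Q^{1/3})$ are summable over the powers of two. Hence the numbers $\kappa_Q$ are bounded. □

The algorithm $\mathtt{THIN}$ combines the two lemmas. Let $Q$ be the least power of two with $Q\ge\max\{D,8\}$. At each request, $\mathtt{THIN}$ updates the fractional solution of Lemma 11. For each unit by which $\lfloor4Q\xi_{i,B}\rfloor$ increases, it issues a voucher of kind $i$. It buys cards according to Lemma 12 and gives its $r$th best valid card to the $r$th trip.

**Theorem 13.** *If $M$ has $D$ periods, then $\mathtt{THIN}$ is $O(\log(D+1))$-competitive for $\mathrm{SBP}(M)$ against an oblivious adversary. The implied constant is absolute.*

**Proof.** The vouchers are determined by $\sigma$, so Lemma 12 applies. Their total price is at most $4Q$ times the cost of the variables $\xi$. Hence the expected cost of the cards is at most $4\kappa$ times the cost of these variables.

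A variable $\xi_{i,B}$ grows only during $B$, and its vouchers stay alive until $B$ ends. If $\zeta_{t,j,r}\le1/2$, then $X_j(t)\ge r/2$ by (6). The number of live vouchers of factor at most $\theta_j$ is then at least

$$4QX_j(t)-D\ge2Qr-D\ge Qr.$$

So $\mathtt{THIN}$ holds at least $r$ valid cards of factor at most $\theta_j$.

By (1), the ticket cost is the sum of $(\theta_{j+1}-\theta_j)p_r$ over the triples $(t,j,r)$ for which $\mathtt{THIN}$ holds fewer than $r$ such cards. Each of these triples has $\zeta_{t,j,r}>1/2$. The tickets therefore cost at most twice as much as the variables $\zeta$. The theorem follows from Lemma 11. □

By Theorem 7, the order $\log D$ cannot be improved.

## 7. Conclusions

Fleischer found that the optimal ratio for one kind of Bahncard is independent of its validity period. We have shown that this holds for every tariff with a common period, even when the cards are shared, and that the ratio is that of multislope ski rental. For tariffs with $D\ge2$ periods, the worst-case ratios are $\Theta(D)$ for deterministic algorithms and $\Theta(\log D)$ for randomized ones.

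The upper bounds of Sections 4 and 5 use the period only through Lemma 1. They therefore also hold if the cards of a carrier expire at a common nondecreasing function of the purchase time, for example at the end of the calendar year.

Two questions remain open. We have not determined the optimal ratio of an individual tariff with several periods. We also do not know whether Theorem 13 extends to cards with capacities, with $D$ counting the different pairs of period and capacity.
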